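# Outlier Tolerance Beyond Convex Support Vector Machines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A global minimizer of the ramp loss is robust to outliers, but no efficient way to find one is known. Minimizing the hinge loss is efficient, but over functions of norm at most $B$ it can multiply the optimal ramp risk by a factor of order $B$. Earlier polynomial-time methods improve this factor only logarithmically. Moreover, no efficient method based on a convex loss and a fixed kernel can improve it by more than a power of $\ln B$. In this paper we show that this barrier does not apply to efficient learning in general. For every Mercer kernel and every distribution, we give a polynomial-time algorithm with factor $B/(\ln B)^{(\ln\ln B)/300}$. The algorithm builds kernels from the way in which neighborhoods of the data overlap. These kernels contain a multiplier that suppresses the most harmful outliers, although the outliers are never located. The output is a sparse kernel expansion with nonnegative coefficients, and no global search is used.

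**Keywords:** support vector machine, ramp loss, robustness, agnostic learning, data-dependent kernel

## 1. Introduction

Consider binary classification with a compact input space $X\subset\mathbb R^d$, labels $Y=\{-1,1\}$, and training data $\mathbf z=\{x_i,y_i\}_{i=1}^m$. Let $\mathcal K$ be a Mercer kernel, scaled so that $\mathcal K(x,x)\le1$, with reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. The hinge loss is $L_{\rm hinge}(u)=\max\{u,0\}$ and the ramp loss is $L_{\rm ramp}(u)=\min\{L_{\rm hinge}(u),1\}$. The empirical ramp risk of a function $h$ is
$$
\mathcal R_{\mathbf z}(h)=\frac1m\sum_{i=1}^m L_{\rm ramp}(1-y_ih(x_i)).
$$
It bounds the training error of $\operatorname{sgn}(h)$, and one outlier contributes at most $1/m$ to it. For this reason the ramp loss is widely used in robust support vector machines (SVMs); see Collobert et al. (2006) and Wu and Liu (2007).

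Huang et al. (2014) combined the ramp loss with an $\ell_1$-penalty. Their ramp-LPSVM is
$$
\min_{\alpha\succeq0,\ b\in\mathbb R}\quad \mu\sum_{i=1}^m\alpha_i+\mathcal R_{\mathbf z}\Big(\sum_{i=1}^m\alpha_iy_i\mathcal K(\cdot,x_i)+b\Big).\tag{1}
$$
Their error analysis concerns a global minimizer, which they pursue by a heuristic search. This leaves a basic question. Can an efficient algorithm be guaranteed to be more robust than convex SVMs?

To make the question precise, let
$$
\mathcal F_B=\{f+b:\ \|f\|_{\mathcal K}\le B,\ |b|\le B+1\}.
$$
The bound on $b$ is harmless, since clipping a larger offset leaves the ramp loss unchanged. After this clipping, a global minimizer of (1) lies in $\mathcal F_{1/\mu}$, because $\|f\|_{\mathcal K}\le\sum_i\alpha_i\le1/\mu$. We say that a method has *factor* $\Gamma$ if its error is at most $\Gamma$ times the smallest ramp risk in $\mathcal F_B$, plus a prescribed tolerance. Such a method remains useful up to an outlier fraction of order $1/\Gamma$.

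On $\mathcal F_B$ the hinge loss is at most $2B+2$ times the ramp loss, so hinge loss minimization has factor $O(B)$. Ben-David et al. (2012) showed that changing the convex loss does not improve this order for linear predictors. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) gained a factor $\sqrt{\ln B}$ in polynomial time. Larger gains $L$ are available in time exponential in $L$ or $L^2$, up to logarithms (Birnbaum and Shalev-Shwartz, 2012; Diakonikolas et al., 2019). In polynomial time, these trade-offs give an at most logarithmic gain.

Daniely et al. (2014) explained this lack of progress. They considered methods that minimize a convex surrogate over a function space chosen before the data are seen, including SVMs with arbitrary kernels. Every efficient method of this kind has factor at least $B/(\ln B)^{O(1)}$, already when it competes with linear functions on the unit ball. The hardness results of Daniely (2016) apply to all efficient algorithms under complexity assumptions, but only exclude much smaller factors.

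| Method | Factor | Polynomial time |
|---|---|---|
| global ramp loss minimization | $1$ | no guarantee |
| hinge loss SVM | $O(B)$ | yes |
| earlier refinements | $B/(\ln B)^{\Theta(1)}$ | yes |
| any efficient convex method with a fixed kernel | at least $B/(\ln B)^{O(1)}$ | yes |
| Algorithm 2 below | $B/(\ln B)^{\Omega(\ln\ln B)}$ | yes |

Table 1: Worst-Case Amplification of the Optimal Ramp Risk

The contribution of this paper is a polynomial-time algorithm whose factor, for all sufficiently large $B$, is
$$
\Gamma(B)=B\exp\Big(-\frac{(\ln\ln B)^2}{300}\Big).\tag{2}
$$
This is $o(B/(\ln B)^a)$ for every constant $a$. To our knowledge, it is the first efficient algorithm to pass the barrier of Daniely et al. (2014). No assumption is made on the dimension, the input distribution, or the positions of the outliers. As in (1), the output has the form $\sum_l\alpha_ly_l\mathcal K_l(\cdot,x_l)$ with $\alpha_l\ge0$, but now the kernels depend on the data. The number of terms is bounded independently of $m$.

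The gain in (2) is $B^{o(1)}$, and we do not obtain a factor $B^{1-c}$ with $c>0$. The result is asymptotic, and the algorithm is not proposed as a practical solver.

The rest of the paper is organized as follows. Section 2 constructs the kernels and proves their main property. Section 3 gives the algorithms and their error bounds. Section 4 concludes, and the bound on the misclassification error is proved in the appendix.

## 2. Theoretical Properties

An outlier harms a convex method most when the target function $g$ takes a large value on it. We first show that the points with large values are almost covered by a few small sets, taken from a family that is computed without knowing $g$; see Proposition 1. Proposition 2 then gives a linear function that behaves nearly like the indicator of a small superset of their union. In Theorem 3, we use a polynomial in this function to suppress the large values. It follows that the labels correlate with an explicit kernel.

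Throughout this section, $\mathcal K_0(x,x')=\langle\Phi(x),\Phi(x')\rangle$ is any kernel with $\|\Phi(x)\|\le1$, and $\nu$ is a probability distribution on the training data. The notations $\nu(\cdot)$ and $\mathbb E_\nu$ refer to a pair $(x,y)$ drawn from $\nu$.

Given a margin $\gamma>0$, put $\Lambda=\ln(1/\gamma)$ and
$$
\begin{gathered}
R=\lfloor\log_{256}\Lambda\rfloor,\qquad s=\lfloor\Lambda^{R/52}\rfloor,\qquad k=s^{13},\qquad \varepsilon=\frac{s\gamma}{20},\qquad \tau=\frac1{10s^2},\\
p=\frac{\varepsilon}{\tau^2}=100s^4\varepsilon,\qquad T=2\lceil\Lambda^{1/4}\ln s\rceil,\qquad M_j=k^{(T+2)4^j}\quad(0\le j\le R).
\end{gathered}\tag{3}
$$
Here $\varepsilon$ is the outlier fraction to be tolerated. It exceeds the level $\gamma$ handled by the hinge loss by a factor of order $s$.

By definition, $4^R\le\Lambda^{1/4}$ and $k^{1/R}\le\Lambda^{1/4}$. As $\gamma\to0$,
$$
\ln s\sim\frac{(\ln\Lambda)^2}{52\ln256},\qquad \ln M_R=O(\Lambda^{1/2}\ln^4\Lambda),\qquad T\ln(4kM_R)=O(\Lambda^{3/4}\ln^6\Lambda).
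$$
All three quantities are $o(\Lambda)$, and $52\ln256<289$. Hence, for $\gamma$ below an absolute constant,
$$
\begin{gathered}
s\ge10^4,\qquad 100R\le s^8,\qquad s\ge320\exp\big((\ln\Lambda)^2/300\big),\\
\varepsilon+M_Rp\le\tfrac14,\qquad 4(4kM_R)^T\le\gamma^{-1}.
\end{gathered}\tag{4}
$$
We assume from now on that $\gamma$ is this small.

The first step shrinks the directions of large variance. Controlling the covariance is a familiar device in noise-tolerant learning (Blum et al., 1998; Klivans et al., 2009). Draw $n_0=\lceil10/\varepsilon^2\rceil$ inputs $c_1,\dots,c_{n_0}$ independently from $\nu$, and define
$$
\hat\Sigma=\frac1{n_0}\sum_{l=1}^{n_0}\Phi(c_l)\otimes\Phi(c_l),\qquad S=(I+\hat\Sigma/\varepsilon)^{-1/2},\qquad G(x,x')=\langle S\Phi(x),S\Phi(x')\rangle.
$$
Then $|G|\le1$. With $\mathbf K=[\mathcal K_0(c_l,c_{l'})]_{l,l'}$ and $\mathbf k_x=[\mathcal K_0(c_l,x)]_l$, the Woodbury identity gives
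$$
G(x,x')=\mathcal K_0(x,x')-\mathbf k_x^\top(\mathbf K+n_0\varepsilon I)^{-1}\mathbf k_{x'}.\tag{5}
$$

Next, draw $n=\lceil s^6/\varepsilon\rceil$ further inputs $a_1,\dots,a_n$ independently from $\nu$. We call them anchors. For $x\in X$, define
$$
A(x)=\begin{cases}\{e:\ G(x,a_e)\ge\tau\},&\text{if this set has at most $k$ elements},\\ \emptyset,&\text{otherwise.}\end{cases}\tag{6}
$$

**Proposition 1** *Let $g=\langle w,\Phi(\cdot)\rangle$ satisfy $\|w\|\le1$ and $\mathbb E_\nu|g(x)|\le3\varepsilon$. With probability at least $1/2$ over the above draws, the following statements hold.*

*(i) For every $e$, we have $\nu(e\in A(x))\le p$.*

*(ii) There is a set $J\subset\{1,\dots,n\}$ with $|J|\le k$ such that*
$$
\nu\big(|g(x)|>1/s\ \text{ and }\ A(x)\cap J=\emptyset\big)\le3\varepsilon/s.
$$

**Proof** Let $\Sigma=\mathbb E_\nu\,\Phi(x)\otimes\Phi(x)$. The expected squared Hilbert–Schmidt norm of $\hat\Sigma-\Sigma$ is at most $1/n_0$. By Markov's inequality, $\|\hat\Sigma-\Sigma\|\le\varepsilon$ with probability at least $9/10$. Fix points $c_l$ for which this holds.

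We have $S\Sigma S\preceq S(\hat\Sigma+\varepsilon I)S=\varepsilon I$. Thus $\mathbb E_\nu G(x,x')^2\le\varepsilon$ for every fixed $x'\in X$, and so
$$
\nu\big(G(x,x')\ge\tau\big)\le\varepsilon/\tau^2=p.\tag{7}
$$
Taking $x'=a_e$ proves (i).

Write $g(x)=\langle\tilde w,S\Phi(x)\rangle$ with $\tilde w=S^{-1}w$. Since $|g|\le1$, we have $\langle w,\Sigma w\rangle=\mathbb E_\nu g^2\le3\varepsilon$. Therefore
$$
\|\tilde w\|^2=\|w\|^2+\langle w,\hat\Sigma w\rangle/\varepsilon\le5.
$$
Let $V_\pm=\{x:\pm g(x)>1/s\}$ and $V=V_+\cup V_-$. Markov's inequality gives $\nu(V)\le3\varepsilon s$. Let $D_+$ consist of those $x\in V_+$ for which
$$
\nu\{x'\in V_+:\ G(x,x')\ge\tau\}<\tau\varepsilon/s,
$$
and define $D_-$ in the same way.

We claim that $\nu(D_+)\le\varepsilon/s$. Suppose $\nu(D_+)>0$, and let $u$ be the conditional mean of $S\Phi(x)$ on $D_+$. Then $\langle\tilde w,u\rangle>1/s$, so $\|u\|^2>1/(5s^2)=2\tau$. For independent $x,x'$ drawn from $\nu$ conditioned on $D_+$, the mean of $G(x,x')$ is $\|u\|^2$. As $G\le1$, the event $G(x,x')\ge\tau$ has probability at least $\tau$. Some $x\in D_+$ therefore satisfies
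$$
\nu\{x'\in D_+:\ G(x,x')\ge\tau\}\ge\tau\,\nu(D_+).
$$
The definition of $D_+$ now gives the claim. Likewise, $\nu(D_-)\le\varepsilon/s$.

Set $J=\{e:a_e\in V\}$. Since $n\le2s^6/\varepsilon$, the expected size of $J$ is at most $6s^7$. Hence $|J|>k$ has probability at most $6/s^6$.

Fix $x\in V\setminus(D_+\cup D_-)$. If $A(x)\cap J=\emptyset$, one of two events has occurred. The first is that no anchor in $V$ satisfies $G(x,a_e)\ge\tau$. Its probability is at most
$$
(1-\tau\varepsilon/s)^n\le\frac{s}{n\tau\varepsilon}\le\frac{10}{s^3}.
$$
The second is that more than $k$ anchors satisfy $G(x,a_e)\ge\tau$. By (7), its probability is at most $np/k\le200/s^3$.

The expected $\nu$-mass of the points of $V\setminus(D_+\cup D_-)$ with $A(x)\cap J=\emptyset$ is thus at most $630\varepsilon/s^2$. This mass exceeds $\varepsilon/s$ with probability at most $630/s$. Adding the masses of $D_+$ and $D_-$ gives (ii). The total failure probability is at most $1/10+6/s^6+630/s<1/2$. ■

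We now want to suppress the points with $A(x)\cap J\ne\emptyset$. The count $|A(x)\cap J|$ is linear in known features, but its nonzero values range from $1$ to $k$. A polynomial that equals one at zero and is small on this whole range has degree of order at least $\sqrt k$, which is too expensive. We shall reduce the ratio between the largest and smallest relevant values from $k$ to $k^{1/R}$.

To this end, we record which anchors tend to occur together. For $0\le j<R$, let
$$
N_j(e)=\{e\}\cup\big\{e':\ \nu\big(\{e,e'\}\subset A(x)\big)\ge kp/M_j^3\big\},\tag{8}
$$
and define the features
$$
\Psi_{j,e}(x)=\begin{cases}1/|A(x)\cap N_j(e)|,&e\in A(x),\\0,&e\notin A(x).\end{cases}\tag{9}
$$
These features do not depend on $J$. The next proof uses a telescoping product of growth ratios, as in the metric decompositions of Awerbuch and Peleg (1990) and Mendel and Naor (2007).

**Proposition 2** *Suppose that $\nu(e\in A(x))\le p$ for all $e$, and let $|J|\le k$. There are sets $J_0,\dots,J_{R-1}$, each of size at most $M_R$, and a set $E\subset X$, such that the function*
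$$
F(x)=\frac1R\sum_{j=0}^{R-1}\sum_{e\in J_j}\Psi_{j,e}(x)
$$
*has the following properties.*

*(i) $0\le F\le k$ everywhere, and $\nu(F(x)\ne0)\le M_Rp$.*

*(ii) $F(x)\ge k^{-1/R}$ whenever $A(x)\cap J\ne\emptyset$.*

*(iii) $F\le1$ outside $E$, and $\nu(E)\le Rkp/M_0$.*

**Proof** Since $|A(x)|\le k$, for each $e$ we have
$$
\sum_{e'}\nu\big(\{e,e'\}\subset A(x)\big)\le kp.
$$
The second set in (8) therefore has at most $M_j^3$ elements. If it is nonempty, it contains $e$. Hence $|N_j(e)|\le M_j^3$.

Define $J_0=J$ and $J_{j+1}=\bigcup_{e\in J_j}N_j(e)$ for $0\le j<R$. These sets increase with $j$. Since $|J_0|\le M_0$ and $M_{j+1}=M_j^4$, induction gives $|J_j|\le M_j$. Write
$$
F_j(x)=\sum_{e\in J_j}\Psi_{j,e}(x),\qquad t_j(x)=|A(x)\cap J_j|.
$$

Clearly $0\le F_j\le t_j\le k$. Also $F(x)=0$ unless $A(x)$ meets $J_R$, which has probability at most $M_Rp$. This proves (i).

Suppose that $t_0(x)\ge1$. For $e\in J_j$ we have $N_j(e)\subset J_{j+1}$, so each of the $t_j$ nonzero terms of $F_j$ is at least $1/t_{j+1}$. By the inequality between the arithmetic and geometric means,
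$$
F(x)\ge\frac1R\sum_{j=0}^{R-1}\frac{t_j(x)}{t_{j+1}(x)}\ge\Big(\frac{t_0(x)}{t_R(x)}\Big)^{1/R}\ge k^{-1/R}.
$$
This proves (ii).

Let $E_j$ be the set of $x$ for which there are $e,e'\in A(x)\cap J_j$ with $e'\notin N_j(e)$. By (8) and a union bound over pairs,
$$
\nu(E_j)\le M_j^2\cdot kp/M_j^3\le kp/M_0.
$$
If $x\notin E_j$, then $A(x)\cap J_j\subset N_j(e)$ for every $e\in A(x)\cap J_j$. Each nonzero term of $F_j(x)$ is then at most $1/t_j(x)$, and so $F_j(x)\le1$. Taking $E=\bigcup_{j<R}E_j$ proves (iii). ■

The vector $\Psi(x)$ has at most $Rk$ nonzero entries, each at most one. Thus
$$
\bar\Psi(x)=\frac{(1,\Psi(x))}{\sqrt{1+Rk}}
$$
has norm at most one. We define the *adapted kernel*
$$
\mathcal K_\nu(x,x')=\mathcal K_0(x,x')\,\langle\bar\Psi(x),\bar\Psi(x')\rangle^T.\tag{10}
$$
It is positive semi-definite and satisfies $|\mathcal K_\nu|\le1$. Its construction uses the weighted inputs but not the labels.

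**Theorem 3** *Suppose that some $g=\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le1$ satisfies $\nu(yg(x)<\gamma)\le\varepsilon$. Then, with probability at least $1/2$,*
$$
\sum_{i,l=1}^m\nu_i\nu_l\,y_iy_l\,\mathcal K_\nu(x_i,x_l)\ge\gamma^3.\tag{11}
$$

**Proof** We first find a vector $v$ with $\|v\|^2\le4kM_R$ such that $\psi(x)=\langle v,\bar\Psi(x)\rangle^T$ satisfies
$$
\mathbb E_\nu\big[yg(x)\psi(x)\big]\ge\gamma/2.\tag{12}
$$
If $\mathbb E_\nu[yg(x)]>\varepsilon$, take $v=(\sqrt{1+Rk},0)$. Then $\psi\equiv1$, and (12) holds because $\varepsilon\ge\gamma$.

Otherwise, let $Z$ be the event $yg(x)<\gamma$. Since $|g|\le1$,
$$
\mathbb E_\nu|g(x)|\le\mathbb E_\nu[yg(x)]+2\nu(Z)\le3\varepsilon.
$$
With probability at least $1/2$, the conclusions of Proposition 1 hold. Apply Proposition 2 to the resulting set $J$. We can write $1-F(x)=\langle v,\bar\Psi(x)\rangle$ with
$$
\|v\|^2=(1+Rk)\Big(1+\frac1{R^2}\sum_{j<R}|J_j|\Big)\le4kM_R.
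$$
Thus $\psi=(1-F)^T$, which is nonnegative because $T$ is even.

Outside $Z$, the product $yg\psi$ is nonnegative, and it is at least $\gamma$ where $F=0$. By (4), the complement of $Z$ contributes at least $\gamma(1-\varepsilon-M_Rp)\ge3\gamma/4$ to the left-hand side of (12).

It remains to bound $\mathbb E_\nu[|g|\psi\mathbf 1_Z]$. Let $U$ be the exceptional set in Proposition 1(ii). We split $Z$ into three parts.

- On $Z\cap E$, we have $\psi\le k^T$. The contribution is at most $Rk^{T+1}p/M_0=Rp/k\le\varepsilon/s$, by (4).
- On $(Z\cap U)\setminus E$, we have $\psi\le1$. The contribution is at most $3\varepsilon/s$.
- On $Z\setminus(U\cup E)$, we again have $\psi\le1$, and either $|g|\le1/s$ or $A(x)$ meets $J$. In the latter case, $\psi\le\exp(-Tk^{-1/R})\le1/s$. The contribution is at most $\nu(Z)/s\le\varepsilon/s$.

The total is at most $5\varepsilon/s=\gamma/4$, which proves (12).

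The kernel $\mathcal K_\nu$ has the feature map $\Phi_\nu=\Phi\otimes\bar\Psi^{\otimes T}$, and $g\psi=\langle w\otimes v^{\otimes T},\Phi_\nu\rangle$. The left-hand side of (11) equals $\|\mathbb E_\nu[y\Phi_\nu(x)]\|^2$. By (12) and the Cauchy–Schwarz inequality, it is at least $\gamma^2/\big(4(4kM_R)^T\big)$. By (4), this is at least $\gamma^3$. ■

Theorem 3 also has a consequence that does not involve algorithms. Linial and Shraibman (2009) studied how many entries of a sign matrix must be changed before it can be realized with margin $\gamma$. For a large $m\times m$ Hadamard matrix, the spectral argument gives a lower bound of order $\gamma m^2$. The same gain as in (2) applies here.

**Corollary 4** *Let $H$ be an $m\times m$ Hadamard matrix with $m>4\gamma^{-3}$. For any vectors $w_l,x_i$ of norm at most one, more than $s\gamma m^2/40$ pairs $(l,i)$ satisfy $H_{li}\langle w_l,x_i\rangle<\gamma$.*

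**Proof** Otherwise, at least half of the rows contain at most $\varepsilon m$ such pairs. Take $\Phi(x)=x$, let $\nu$ be uniform, and use a uniformly random row of $H$ as the label vector. The left-hand side of (11) is always nonnegative, so by Theorem 3 its expectation is at least $\gamma^3/4$. On the other hand, $\mathcal K_\nu$ does not depend on the row, and the columns of $H$ are orthogonal. The average over the rows is therefore $m^{-2}\sum_i\mathcal K_\nu(x_i,x_i)\le1/m$. This contradicts $m>4\gamma^{-3}$. ■

## 3. Problem-solving Algorithms

We now return to the class $\mathcal F_B$ and set
$$
\mathcal K_0=(\mathcal K+1)/2,\qquad\gamma=1/(8B).
$$
The construction of Section 2 is summarized below.

---
**Algorithm 1:** Adapted kernel for the weights $\nu$

- Draw $c_1,\dots,c_{n_0}$ from $\nu$ and form $G$ by (5).
- Draw $a_1,\dots,a_n$ from $\nu$ and compute the sets $A(x_i)$ by (6).
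- Compute the sets $N_j(e)$ by (8).
- Return the kernel $\mathcal K_\nu$ given by (9) and (10).
---

When (11) holds, a single function $y_l\mathcal K_\nu(\cdot,x_l)$ has correlation at least $\gamma^3$ with the labels. We combine such functions by boosting with bounded weights, following Impagliazzo (1995) and Servedio (2003). The weight of a training point is its current ramp loss.

---
**Algorithm 2:** Robust kernel machine with inputs $B$ and $\eta,\delta\in(0,1)$

Set $h:=0$, $\alpha:=\eta\gamma^3$, and $N:=\lfloor\alpha^{-2}\rfloor$.

**while** $\mathcal R_{\mathbf z}(h)>\eta$:

- Set $\nu_i:=L_{\rm ramp}(1-y_ih(x_i))/(m\mathcal R_{\mathbf z}(h))$.
- Run Algorithm 1 independently $\lceil\log_2((N+1)/\delta)\rceil$ times.
- Look for a returned kernel $\mathcal K_\nu$ and an index $l$ such that $\sum_i\nu_iy_iy_l\mathcal K_\nu(x_i,x_l)\ge\gamma^3$.
- If there is no such pair, return $h$. Otherwise set $h:=h+\alpha y_l\mathcal K_\nu(\cdot,x_l)$.

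Return $h$.

---

**Theorem 5** *There is an absolute constant $B_0$ such that the following holds for every $B\ge B_0$ and every training set $\mathbf z$. Algorithm 2 makes at most $N\le(8B)^6\eta^{-2}$ updates. It uses a number of arithmetic operations and kernel evaluations that is polynomial in $m$, $B$, $1/\eta$ and $\ln(1/\delta)$. With probability at least $1-\delta$, its output satisfies*
$$
\mathcal R_{\mathbf z}(h)\le\max\Big\{\eta,\ \Gamma(B)\min_{f+b\in\mathcal F_B}\mathcal R_{\mathbf z}(f+b)\Big\}.
$$

**Proof** Let $\phi(u)=\int_u^\infty L_{\rm ramp}(1-t)\,dt$. This function is nonnegative and satisfies $\phi(0)=1/2$. Its derivative $-L_{\rm ramp}(1-u)$ is $1$-Lipschitz. Since $|\mathcal K_\nu|\le1$, an update changes $\frac1m\sum_i\phi(y_ih(x_i))$ by at most
$$
-\alpha\,\mathcal R_{\mathbf z}(h)\,\gamma^3+\alpha^2/2\le-\alpha^2/2.
$$
Hence there are at most $N$ updates and $N+1$ passes through the loop. The numbers $n_0,n,R,T$ are bounded by a polynomial in $B$. The tensor features are never formed, since (5), (9) and (10) evaluate the kernel directly. This proves the bound on the running time.

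Let $f+b$ minimize $\mathcal R_{\mathbf z}$ over $\mathcal F_B$, with value $r$. The kernel $\mathcal K_0$ has the feature map $\Phi(x)=(\mathcal K(\cdot,x),1)/\sqrt2$. Therefore $g=(f+b)/(4B)$ equals $\langle w,\Phi\rangle$, where $w=\sqrt2\,(f,b)/(4B)$ and
$$
\|w\|^2\le\frac{B^2+(B+1)^2}{8B^2}\le1.
$$
If $y_ig(x_i)<\gamma$, then $y_i(f(x_i)+b)<1/2$, and the ramp loss of $f+b$ at this point exceeds $1/2$. There are at most $2rm$ such points. Since $\nu_i\le1/(m\mathcal R_{\mathbf z}(h))$, in every pass we have
$$
\nu(yg(x)<\gamma)\le2r/\mathcal R_{\mathbf z}(h).
$$

Consider a pass in which $\mathcal R_{\mathbf z}(h)\ge2r/\varepsilon$. Theorem 3 applies, so each run of Algorithm 1 satisfies (11) with probability at least $1/2$. In that case, averaging over $l$ shows that a suitable index exists. Conditionally on the earlier passes, this pass therefore ends without an update with probability at most $\delta/(N+1)$.

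By a union bound, with probability at least $1-\delta$ the algorithm stops only when $\mathcal R_{\mathbf z}(h)\le\max\{\eta,2r/\varepsilon\}$. Finally, (4) and $\Lambda\ge\ln B$ give $2/\varepsilon=320B/s\le\Gamma(B)$. ■

With $B=1/\mu$, Theorem 5 compares the output directly with the global minimizer of ramp-LPSVM (1).

The guarantee carries over to new data. Suppose that $\mathbf z$ is drawn independently from a probability measure $\rho$ on $X\times Y$, and write
$$
\mathcal R_\rho(h)=\int_{X\times Y}L_{\rm ramp}(1-yh(x))\,d\rho.
$$

**Theorem 6** *There are absolute constants $B_0$ and $C$ with the following property. For every $\rho$, every $B\ge B_0$ and every $m\ge2$, with probability at least $1-3\delta$ the output of Algorithm 2 satisfies*
$$
\rho\big(\operatorname{sgn}(h(x))\ne y\big)\le\mathcal R_\rho(h)\le\Gamma(B)\inf_{f+b\in\mathcal F_B}\mathcal R_\rho(f+b)+\eta+\frac{CB^{9/2}}{\eta}\sqrt{\frac{\ln(m/\delta)}m}.
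$$

The proof is given in the appendix. A sample size polynomial in $B$, $1/\eta$ and $\ln(1/\delta)$ makes the last term at most $\eta$, whatever the dimension.

In particular, take the linear kernel on the unit ball. For a unit vector $w$, the ramp risk of $B\langle w,\cdot\rangle$ is at most $\rho(y\langle w,x\rangle\le1/B)$. Thus Algorithm 2 efficiently learns halfspaces of margin $1/B$ in the agnostic setting, with approximation ratio $\Gamma(B)$. This is the problem for which Daniely et al. (2014) proved their lower bound. Their theorem does not cover Algorithm 2, because its kernels are constructed from the data.

## 4. Conclusion

We have given a polynomial-time kernel classifier that competes with the global minimum of the ramp risk. Its worst-case tolerance to outliers exceeds that of every efficient convex method with a fixed kernel, by a factor that grows faster than any power of $\ln B$. The gain comes from recording which neighborhoods of the data overlap. This allows a polynomial of low degree to suppress an unknown union of them.

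The size of the gain is limited by Proposition 2. The bound on $|J_j|$ is raised to a fixed power at each scale, so only $O(\ln\ln B)$ scales are available, and each contributes a power of $\ln B$. Whether a factor $B^{1-c}$ can be attained in polynomial time is not settled here.

## Appendix A.

This appendix proves Theorem 6 by the sample compression argument of Littlestone and Warmuth (1986).

**Proof of Theorem 6** The first inequality holds because a misclassified point has ramp loss one.

Fix a function in $\mathcal F_B$ whose expected ramp risk is within $1/m$ of the infimum $r^*$. Apply Hoeffding's inequality to this function and use Theorem 5. Since $\Gamma(B)\le B$, with probability at least $1-2\delta$,
$$
\mathcal R_{\mathbf z}(h)\le\Gamma(B)r^*+\eta+\frac Bm+B\sqrt{\frac{\ln(1/\delta)}{2m}}.\tag{13}
$$

Each update of $h$ is determined by $n_0+n+1$ training examples together with the sets $N_j(e)$. These sets are specified by $Rn^2$ bits. Call the list of sample indices and bits for all updates a *record*. A record and the examples it indexes determine $h$ on all of $X$.

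For large $B$, we have $n_0+n+1\le\gamma^{-2}$ and $Rn^2\le\gamma^{-3}$. A record therefore contains at most $q=N\gamma^{-2}$ indices. The number $W$ of possible records satisfies
$$
\ln W\le\ln(N+1)+q\ln m+N\gamma^{-3}=O(B^9\eta^{-2}\ln m).
$$
If $q>m/2$, the asserted bound exceeds one for a suitable $C$, and there is nothing to prove. Assume that $q\le m/2$.

Fix a record and condition on the examples it indexes. The corresponding function $h$ is now fixed. The remaining examples, at least $m/2$ in number, are still independent with law $\rho$. Their average ramp loss is at most $\mathcal R_{\mathbf z}(h)+q/m$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every record satisfies
$$
\mathcal R_\rho(h)\le\mathcal R_{\mathbf z}(h)+\frac qm+\sqrt{\frac{\ln(W/\delta)}m}.
$$
This includes the record produced by Algorithm 2. Combining it with (13), and using $q/m\le\sqrt{q/m}$ and $q=O(B^8\eta^{-2})$, completes the proof. ■
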